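# Pre-Training Removes Stability Constants from Imitation Learning for Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many demonstrations are needed to imitate a linear expert after pre-training on other tasks performed on the same system. Existing closed-loop guarantees require target data that grows with the stability and conditioning constants of the expert's closed loop. These constants are unbounded even in fixed dimension. We show that their cost can be moved entirely to the source tasks. Suppose the tasks share a $k$-dimensional representation and a process noise covariance, and the input has dimension $m$. Then $\tilde O((k+m)/\varepsilon^2)$ samples from the target expert's steady state suffice to compute, in polynomial time, a stabilizing controller that matches the expert to within a factor $1\pm\varepsilon$ on every quadratic cost. The $\tilde O$ hides only logarithms of the state dimension, the accuracy and the failure probability. The rate is optimal up to these logarithms, and transferring the representation alone cannot achieve it.

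**Keywords:** Imitation learning, multi-task learning, compounding error, covariance estimation

## 1 Introduction

A controller that predicts an expert's actions well can still behave badly in closed loop, because the dynamics accumulate its errors. Imitation learning (IL) therefore has two costs: fitting the controller, and fitting it accurately enough to survive this accumulation.

Zhang et al. (2023) showed that multi-task pre-training reduces the first cost. With state dimension $n$, input dimension $m$ and a shared $k$-dimensional representation, only $km$ parameters remain to be fitted on the target task. The second cost remains in their bound. Their target sample size scales with the square of $\mathcal J(A_{\sf cl})=\sum_{t\ge0}\|A_{\sf cl}^t\|$, where $A_{\sf cl}$ is the expert's closed-loop matrix, and with the conditioning of the state covariance. One lightly damped mode makes $\mathcal J$ arbitrarily large, and transient growth can make it exponential in $n$.

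We ask whether source tasks can pay the second cost too. The source demonstrations in this model reveal the plant as well as the representation, and the target demonstrations are samples of the steady state that we want to reproduce. Using these facts is difficult for two reasons. With few samples, the empirical state covariance has rank far below $n$. Moreover, fitting the steady state over the $km$ task weights is a nonconvex static output feedback problem. We overcome both difficulties.

**Theorem 1.1 (main result, informal).** *Suppose that the source tasks cover the target task and supply enough data. For every linear system and every stabilizing target expert, a polynomial-time algorithm returns a stabilizing controller such that, simultaneously for all quadratic costs,*
$$
\left|\frac{\text{cost of learner}}{\text{cost of expert}}-1\right|^2\;\lesssim\;\frac{\text{rep. dimension}+\text{input dimension}}{\#\text{ target demonstrations}},
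$$
*up to logarithmic factors, once the right-hand side is small. Stability margins, mixing times and condition numbers affect only the amount of source data.*

Our contributions are as follows:

- We give a fine-tuning algorithm whose sample complexity contains no system constant, not even inside a logarithm (§3.1).
- We show that polynomially many source demonstrations suffice to run it. We also handle task-dependent process noise, which requires $\tilde O(n/\varepsilon^2)$ target time steps in total (§3.2).
- We show that the rate is nearly optimal, and that $\mathcal J$ cannot be removed if the plant is not transferred or if pathwise tracking is required (§3.3).

### 1.1 Related Work

**Multi-task imitation and compounding error:** The model is that of Zhang et al. (2023). Later work gives efficient pre-training algorithms and treats nonlinear representations (Zhang et al., 2024a,b), with guarantees on estimation or one-step prediction error. Closed-loop guarantees for continuous control pass through stability constants (Pfrommer et al., 2022; Zhang et al., 2025). Log-loss behavior cloning needs no stability assumption (Foster et al., 2024), but its guarantee covers only the horizon of the demonstrations. Our guarantee covers an infinite horizon from demonstrations of length one.

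**Imitation with known dynamics:** Matching the expert's distribution with the help of a model is a classical idea (Abbeel and Ng, 2004), and it is known to reduce compounding error (Rajaraman et al., 2020). Minimum-distance methods can make the sample size depend on the policy class rather than the state space (Yatracos, 1985; Sun et al., 2019), but they must optimize over that class. For linear systems, the achievable covariances form a convex set (Hotz and Skelton, 1987). Ramadan et al. (2024) match the empirical covariance by semidefinite programming. That matrix is singular with fewer than $n$ samples. To our knowledge, no earlier method combines polynomial time, polylogarithmic dependence on $n$, and independence of the system constants.

**Structured covariance estimation:** Eldar et al. (2020) estimate Toeplitz covariances from few samples, with error proportional to the largest eigenvalue. Armstrong et al. (2026) study hierarchically structured covariances. We need relative accuracy in every direction. Our proof borrows several ideas:

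- rational functions for Lyapunov equations with low-rank data (Beckermann and Townsend, 2017);
- nested low-dimensional bases (Martinsson, 2011);
- conformal centering (Hersch, 1970; Miller et al., 1997);
- recursive preconditioning (Kamath et al., 2019);
- the description of output feedback by convex conditions on a matrix and its inverse (Iwasaki and Skelton, 1995).

## 2 Problem Formulation

### 2.1 Multi-Task Imitation Learning

There are $H$ source tasks and one target task, indexed by $H+1$. We observe $N_1$ independent state/input trajectories from each source expert and $N_2$ from the target expert, all of length $T$. The pre-training stage uses the source data to estimate the representation and the plant. The fine-tuning stage uses these estimates and the target data to produce a gain $\hat K\in\mathbb R^{m\times n}$. The learner does not know the cost and never interacts with the plant or the expert. We do not require $\hat K$ to factor through the representation.

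### 2.2 System and Data Assumptions

Task $h$ evolves as
$$
x[t+1]=Ax[t]+Bu[t]+w[t],\qquad u[t]=K^{(h)}x[t]+z[t],\qquad K^{(h)}=F^{(h)}\Phi ,
$$
where $\Phi\in\mathbb R^{k\times n}$ has full row rank. The noises $w[t]\sim\mathcal N(0,W^{(h)})$ and $z[t]\sim\mathcal N(0,\sigma^2I)$ are independent, $W^{(h)}\succ0$, and $\sigma>0$ is known. Every expert is stabilizing, and every demonstration starts from that expert's stationary distribution.

For the target task we write $K_\star=F\Phi$ and $W=W^{(H+1)}$, and we set $A_\star=A+BK_\star$ and $Q=W+\sigma^2BB^\top$. A stabilizing gain $K$, run with the same noises, has stationary state and state/input covariances
$$
\Sigma_K=(A+BK)\Sigma_K(A+BK)^\top+Q,\qquad
\Gamma_K=\begin{bmatrix}\Sigma_K&\Sigma_KK^\top\\K\Sigma_K&K\Sigma_KK^\top+\sigma^2I\end{bmatrix}.
$$
We abbreviate $\Sigma=\Sigma_{K_\star}$ and $\Gamma_\star=\Gamma_{K_\star}$.

### 2.3 Notation

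We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\preceq$ for the semidefinite order. A matrix is *stable* if its spectral radius is less than one. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, which are taken sufficiently large in hypotheses. Throughout, $\varepsilon,\delta\in(0,1/2]$ and $\ell=\log(2n/\varepsilon)$.

*Polynomial time* means polynomially many arithmetic operations, eigenvalue or root computations, and semidefinite or log-determinant programs of polynomial size. We treat these operations as exact.

## 3 Sample Complexity of Imitation after Pre-Training

We measure performance on all quadratic costs at once.

**Definition 3.1 ($\varepsilon$-imitator).** A gain $K$ is an *$\varepsilon$-imitator* if it is stabilizing and
$$(1-\varepsilon)\Gamma_\star\preceq\Gamma_K\preceq(1+\varepsilon)\Gamma_\star .$$

Equivalently, the long-run average of every positive semidefinite quadratic cost in $(x,u)$ is within a factor $1\pm\varepsilon$ of the expert's.

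### 3.1 Fine-Tuning Guarantee: A Rate Free of System Constants

**Theorem 3.1 (target task sample complexity).** *There are a universal constant $c_0>0$ and a polynomial-time algorithm with the following property. The algorithm receives $A,B,\sigma,\Phi$, a matrix $\tilde W$ satisfying*
$$\tilde W\preceq W\preceq(1+\theta)\tilde W,\qquad \theta=c_0\varepsilon/\ell,$$
*and $N$ independent samples $(x,u)\sim\mathcal N(0,\Gamma_\star)$. If*
$$
N\gtrsim\frac{\big(k+m+\log(1/\delta)\big)\,\ell^{9}}{\varepsilon^2},\tag{1}
$$
*then it returns an $\varepsilon$-imitator with probability at least $1-\delta$.*

The algorithm uses three convex sets, each described by linear matrix inequalities. Let $\tilde Q=\tilde W+\sigma^2BB^\top$. The first set consists of the covariances that the plant can sustain:
$$
\mathcal C=\big\{\Gamma:\ \Gamma\succeq\operatorname{diag}(0,\sigma^2I),\ \ \Gamma_{xx}=[A\ B]\,\Gamma\,[A\ B]^\top+\tilde W\big\}.
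$$
The second consists of precision matrices that are compatible with the representation:
$$
\mathcal P=\big\{\Theta\succ0:\ (Ax+y)^\top\Theta(Ax+y)\le x^\top\Theta x+y^\top\tilde Q^{-1}y\ \text{ for all }x\in\ker\Phi,\ y\in\mathbb R^n\big\}.
$$
The third consists of the *admissible* matrices: those $S\succ0$ with $S\succeq(A+BK)S(A+BK)^\top+\tilde Q$ for some $K$.

Each step below uses fresh samples.

1. **Initialize.** Maximize the Gaussian likelihood of the states over $\mathcal P$. This determines $\Sigma$ up to a factor $e^{O(\log^2 2n)}$, whatever its condition number (Proposition C.1). Choose an admissible $S\succeq\Sigma$ of comparable accuracy.
2. **Refine.** Given an admissible $S\succeq\Sigma$, compute $\Gamma\in\mathcal C$ with $-S/4\preceq\Gamma_{xx}-\Sigma\preceq S/4$ (Proposition B.3). Replace $S$ by $\Gamma_{xx}+S/4$, and repeat $O(\log^2 2n)$ times.
3. **Extract.** Refine once more with accuracy of order $\varepsilon$, also requiring agreement with the least-squares fit of the actions. Return $\hat K=\Gamma_{ux}\Gamma_{xx}^{-1}$.

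The main difficulty is in the second step. A small sample determines the quadratic form $\Sigma$ on any fixed low-dimensional subspace, but we need entire vectors $\Sigma\psi$. We split $\psi$ along a tree of rational filters evaluated at $A_\star$. Each component depends on the unknown weights $F$, yet lies in a known subspace of dimension $\tilde O(k+m)$. Passing from the leaves to the root, we use the samples to find a small subspace that nearly contains $\Sigma\psi$. The errors add in squares, so their total is governed by the depth of the tree. That depth is $O(\log 2n)$ for every system.

### 3.2 End-to-End Guarantee: Paying for Stability with Source Data

**Assumption 3.1 (source tasks cover the target).** For some $\nu$,
$$K_\star^\top K_\star\preceq\frac\nu H\sum_{h=1}^HK^{(h)\top}K^{(h)}.$$

The diversity assumption of Zhang et al. (2023), with stacked source weights of full column rank, gives $\nu=O(1)$. Let $\kappa\ge2$ bound $\nu$, $\sigma^{\pm1}$, $\|A\|$, $\|B\|$, and, for every task, $\|K^{(h)}\|$, $\|(W^{(h)})^{\pm1}\|$ and $\mathcal J(A+BK^{(h)})$.

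**Theorem 3.2 (multi-task imitation).** *Under Assumption 3.1, suppose that $T\ge2$ and*
$$
N_1\ge4(n+m+1),\qquad HN_1\ge\Big(\frac{\kappa(n+m)}{\varepsilon\delta}\Big)^{C},
$$
*where $C$ is a universal constant. Suppose that $N_2$ satisfies (1), and that one of the following holds:*

*(i) all tasks have the same process noise covariance;*

*(ii) $N_2(T-1)\gtrsim(n+\log(1/\delta))\,\ell^2/\varepsilon^2$.*

*In each case, a polynomial-time algorithm that knows only $k,\sigma,\varepsilon,\delta$ and the data returns an $\varepsilon$-imitator with probability at least $1-\delta$. In case (i), it reads only the first state/input pair of each target trajectory.*

In neither case does $\kappa$ enter the requirement on the target data. The proof is in Appendix D.

**Remark 3.1.** The guarantee also holds at every finite time. Start an $\varepsilon$-imitator $K$ from $\mathcal N(0,\Sigma)$. The initial covariance lies between $\Sigma_K/(1+\varepsilon)$ and $\Sigma_K/(1-\varepsilon)$, and the covariance recursion preserves this interval. Hence the state/input covariance is always within a factor $\frac{1+\varepsilon}{1-\varepsilon}$ of $\Gamma_\star$.

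**Remark 3.2.** Stationarity is essential to our argument, since it is what makes a short demonstration informative about long horizons. The theorems count recorded samples. They do not count the time the expert took to reach its steady state.

### 3.3 Lower Bounds: What Cannot Be Removed

**Proposition 3.3.** *Fix any $T\ge1$. Consider learners that see $N_2$ target trajectories and succeed with probability at least $3/4$ on every instance.*

*(a) Let $n\ge k+m$ and let $\varepsilon$ be below a universal constant. Returning an $\varepsilon$-imitator requires $N_2\gtrsim(k+m)/\varepsilon^2$, even given $A,B,W,\sigma,\Phi$.*

*(b) Given $B,W,\sigma,\Phi$ but not $A$, returning a $\frac12$-imitator requires $N_2T\gtrsim\mathcal J(A_\star)$ on a family of scalar systems.*

*(c) Even given $A,B,W,\sigma,\Phi$, tracking the expert under common noise with steady-state mean squared error at most $\operatorname{tr}(\Sigma)/10$ requires $N_2T\gtrsim\mathcal J(A_\star)$ on a family of two-dimensional systems.*

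*In (b) and (c), $\mathcal J(A_\star)$ takes every sufficiently large value.*

Part (b) applies to least-squares fine-tuning on a perfect representation. Part (c) explains why we compare costs rather than coupled trajectories. The proof is in Appendix E.

## 4 Conclusion and Future Work

After sufficient pre-training on a shared linear system, a new task can be imitated from $\tilde\Theta((k+m)/\varepsilon^2)$ demonstrations, however fragile its closed loop is. The result concerns scaling. The exponent of the logarithm and the degree of the polynomial in Theorem 3.2 are large, and we have neither analyzed bit complexity nor run experiments. It remains open whether condition (ii) is necessary for task-dependent noise, and whether a similar result holds for experts with hidden memory.

## References

P. Abbeel and A. Ng. Apprenticeship learning via inverse reinforcement learning. *ICML*, 2004.

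J. Agler and J. McCarthy. *Pick Interpolation and Hilbert Function Spaces*. AMS, 2002.

R. Armstrong, A. Damle, and S. Otto. Estimating hierarchically rank structured covariance matrices. arXiv:2609.09944, 2026.

S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.

B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 2017.

Y. Eldar, J. Li, C. Musco, and C. Musco. Sample efficient Toeplitz covariance estimation. *SODA*, 2020.

D. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

J. Hersch. Quatre propriétés isopérimétriques de membranes sphériques homogènes. *C. R. Acad. Sci. Paris*, 1970.

A. Hotz and R. Skelton. Covariance control theory. *Int. J. Control*, 1987.

T. Iwasaki and R. Skelton. Parametrization of all stabilizing controllers via quadratic Lyapunov functions. *J. Optim. Theory Appl.*, 1995.

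G. Kamath, J. Li, V. Singhal, and J. Ullman. Privately learning high-dimensional distributions. *COLT*, 2019.

P.-G. Martinsson. A fast randomized algorithm for computing a hierarchically semiseparable representation of a matrix. *SIAM J. Matrix Anal. Appl.*, 2011.

G. Miller, S.-H. Teng, W. Thurston, and S. Vavasis. Separators for sphere-packings and nearest neighbor graphs. *J. ACM*, 1997.

D. Pfrommer, T. Zhang, S. Tu, and N. Matni. TaSIL: Taylor series imitation learning. *NeurIPS*, 2022.

N. Rajaraman, L. Yang, J. Jiao, and K. Ramchandran. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.

M. Ramadan, E. Toler, and M. Anitescu. Data-conforming data-driven control: avoiding premature generalizations beyond data. arXiv:2409.11549, 2024.

W. Sun, A. Vemula, B. Boots, and J. A. Bagnell. Provably efficient imitation learning from observation alone. *ICML*, 2019.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

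Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

T. Zhang, K. Kang, B. Lee, C. Tomlin, S. Levine, S. Tu, and N. Matni. Multi-task imitation learning for linear dynamical systems. *L4DC*, 2023. arXiv:2212.00186.

T. Zhang, L. Toso, J. Anderson, and N. Matni. Sample-efficient linear representation learning from non-IID non-isotropic data. *ICLR*, 2024a.

T. Zhang, B. Lee, I. Ziemann, G. Pappas, and N. Matni. Guarantees for nonlinear representation learning: non-identical covariates, dependent data, fewer samples. *ICML*, 2024b.

T. Zhang, D. Pfrommer, C. Pan, N. Matni, and M. Simchowitz. Action chunking and exploratory data collection yield exponential improvements in behavior cloning for continuous control. arXiv:2507.09061, 2025.

---

**Additional Notation.** In Appendices A–C, vectors and subspaces may be complex, $z$ is a complex variable, and $v,w$ are nodes of a tree. We write $M^*$ for the conjugate transpose, $P_{\mathcal V}$ for the orthogonal projection onto $\mathcal V$, and $\|\psi\|_S^2=\psi^*S\psi$. The supremum of $|f|$ on the unit circle is $\|f\|_\infty$. We set
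$$r=k+m,\qquad L=\lceil\log_{3/2}(16n)\rceil .$$
We use four standard facts.

**(F1) Lyapunov.** If $S\succ0$ and $S-MSM^*\succ0$, then $M$ is stable. For stable $M$, the solution of $X=MXM^*+R$ is linear and monotone in $R$.

**(F2) Von Neumann's inequality.** If $S\succ0$, $S\succeq MSM^*$, and $f$ is rational without poles in the closed unit disc, then $\|f(M)^*\psi\|_S\le\|f\|_\infty\|\psi\|_S$.

**(F3) Fejér–Riesz.** A trigonometric polynomial of degree at most $D$ that is positive on the circle equals $|q|^2$ there, for a polynomial $q$ of degree at most $D$ without zeros in the closed disc.

**(F4) Concentration on a subspace.** Fix a subspace of dimension $s$ and $\eta\le1$. Let $\hat\Sigma$ be the empirical covariance of $N\gtrsim(s+\log(1/\delta))/\eta^2$ samples from $\mathcal N(0,\Sigma)$. With probability at least $1-\delta$, all $y,\psi$ in the subspace satisfy
$$|y^*(\hat\Sigma-\Sigma)\psi|\le\eta\|y\|_\Sigma\|\psi\|_\Sigma .$$
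This is Vershynin (2018, Theorem 4.6.1), applied to the span of the real and imaginary parts.

## A Constructing the filter tree

A *bank of degree $D$* is a tuple of rational functions $g_i=p_i/q$ with $\sum_i|g_i|^2=1$ on the unit circle. Here $p_i$ and $q$ are polynomials of degree at most $D$, and $q$ has no zeros in the closed disc. The first two lemmas are standard.

**Lemma A.1.** *Every bank has companion functions $\phi_1,\dots,\phi_D$, with denominator $q$ and numerators of degree less than $D$, such that for every stable $M$ and every $X$,*
$$
X=\sum_ig_i(M)Xg_i(M)^*+\sum_j\phi_j(M)(X-MXM^*)\phi_j(M)^*.\tag{2}
$$

*Proof.* Consider $q(z)\overline{q(\zeta)}-\sum_ip_i(z)\overline{p_i(\zeta)}$ as a polynomial in $(z,\bar\zeta)$. It vanishes at infinitely many points of the irreducible curve $z\bar\zeta=1$. It therefore equals $(1-z\bar\zeta)\sum_{a,b<D}C_{ab}z^a\bar\zeta^b$.

The row $(g_i)$ has norm at most one on the disc. By the necessity part of Pick's theorem (Agler and McCarthy, 2002), the kernel $\big(1-\sum_ig_i(z)\overline{g_i(\zeta)}\big)/(1-z\bar\zeta)$ is positive semidefinite. Hence the matrix $(C_{ab})$ is positive semidefinite. Factoring it gives
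$$1=\sum_ig_i(z)\overline{g_i(\zeta)}+(1-z\bar\zeta)\sum_j\phi_j(z)\overline{\phi_j(\zeta)} .$$
Expand in power series and replace $z^a\bar\zeta^b$ by $M^aX(M^*)^b$. ∎

If $S\succeq MSM^*+R$ with $R\succeq0$, then (2) with $X=S$ gives
$$
\sum_i\|g_i(M)^*\psi\|_S^2+\sum_j\|\phi_j(M)^*\psi\|_R^2\le\|\psi\|_S^2.\tag{3}
$$
When $S=I$, the adjoint statement is
$$
\Big\|\sum_ig_i(M)y_i+\sum_j\phi_j(M)R^{1/2}y_j'\Big\|^2\le\sum_i\|y_i\|^2+\sum_j\|y'_j\|^2.\tag{4}
$$
We write $\mathcal G(M)$ for the block row formed by all the $g_i(M)$ followed by all the $\phi_j(M)$.

**Lemma A.2 (low-rank feedback).** *Fix a bank of degree $D$ and stable matrices $M,M'$.*

*(a) Let $\mathcal B$ be the span of the columns of $q(M)^{-1}M^aB$ for $0\le a<D$. It contains the range of every $\phi_j(M)B$. If $M'-M=B\Delta$, it also contains the range of $\mathcal G(M')-\mathcal G(M)$.*

*(b) If $M'-M=\Delta E$ and $E$ has $s$ rows, then the range of $\mathcal G(M')^*-\mathcal G(M)^*$ lies in a subspace $\mathcal R$ of dimension at most $Ds$. This subspace is computable from $M$, $E$ and the bank alone.*

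*Proof.* The claim about $\phi_j(M)B$ follows from the degree of the numerator of $\phi_j$. Now let $f=p/q$ be any $g_i$ or $\phi_j$, and write
$$p(z)q(\zeta)-q(z)p(\zeta)=(z-\zeta)\sum_{a<D}z^a\,p^{[a]}(\zeta).$$
With $f^{[a]}=p^{[a]}/q$, this gives, for stable $X$ and $Y$,
$$f(X)-f(Y)=\sum_{a<D}q(X)^{-1}X^a(X-Y)f^{[a]}(Y).$$
Taking $(X,Y)=(M,M')$ proves (a). Taking $(X,Y)=(M',M)$, the left factor $q(M')^{-1}M'^a\Delta$ is the same for every $f$. The rows of $\mathcal G(M')-\mathcal G(M)$ therefore lie in the span of the rows of the $D$ block rows $[Ef^{[a]}(M)]_f$. This proves (b). ∎

The next lemma is the reason that no stability margin appears in our bounds.

**Lemma A.3 (filter tree).** *Let $M\in\mathbb R^{n\times n}$ be stable with $\|M\|\le1$, and let $d\ge1$ be an integer. Consider the tree in which each node of depth less than $L$ has four children, and each node $v$ of depth $L$ has two children $v+$ and $v-$, which are leaves. In polynomial time, one can attach to each internal node a bank $(g_w)_w$ of degree $D=dL$, indexed by its children, such that for every $v$ of depth $L$,*
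$$
\|g_{v+}(M)\|\le2^{-d},\qquad\|h_{v-}\|_\infty\le2^{-d}.\tag{5}
$$
*Here $h_w$ is the product of the filters on the path from the root to $w$. The tree has $O(n^4)$ nodes.*

*Proof.* We construct auxiliary rational functions $f_v$, starting from $f_{\rm root}=1$, such that at depth $j\le L$,
$$
\|f_v(M)\|_F^2\le(2/3)^jn,\qquad |h_v|\le|f_v|^d\ \text{ on the circle}.\tag{6}
$$

Let $v$ have depth less than $L$. Put $P=f_v(M)$ and $b_a(z)=(z-a)/(1-\bar az)$. The map $a\mapsto\operatorname{tr}(P^*b_a(M)P)$ is continuous on the closed disc, and equals $-a\|P\|_F^2$ when $|a|=1$. By the winding number argument, it vanishes somewhere in the open disc. Choose $|a|<1$ with
$$|\operatorname{tr}(P^*b_a(M)P)|\le\|P\|_F^2/8 .$$
This is a polynomial inequality of degree $O(n)$ in two real variables, so a solution can be found in polynomial time (Basu et al., 2006).

Index the children by $\omega\in\{1,i,-1,-i\}$. Set $s_\omega=(1+\omega b_a)/\sqrt{2+\sqrt2}$ and $f_w=s_\omega f_v$. Since $\|b_a(M)\|\le1$ by (F2),
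$$\|f_w(M)\|_F^2\le\frac{2+1/4}{2+\sqrt2}\|P\|_F^2\le\frac23\|P\|_F^2 .$$
On the circle $|b_a|=1$, so $\max_\omega|s_\omega|\ge1$. By (F3), there is a polynomial $q_0$ of degree at most $d$, without zeros in the closed disc, such that $|q_0(b_a)|^2=\sum_\omega|s_\omega|^{2d}\ge1$ on the circle. The functions $g_w=s_\omega^d/q_0(b_a)$ form a bank of degree $d$, and $|g_w|\le|s_\omega|^d$ on the circle. This proves (6).

At depth $L$, (6) gives $\|f_v(M)\|\le1/4$. Write $(2f_v)^d=p_+/p_-$, with degrees at most $dL$ and with $p_-$ free of zeros in the closed disc. By (F3), choose $q$ with $|q|^2=|p_+|^2+|p_-|^2$ on the circle, and set $g_{v\pm}=p_\pm/q$. Then $g_{v+}=(2f_v)^dg_{v-}$. By (F2), $\|g_{v+}(M)\|\le\|2f_v(M)\|^d\le2^{-d}$. On the circle,
$$|h_{v-}|\le|f_v|^d|g_{v-}|=2^{-d}|g_{v+}|\le2^{-d}.\qquad∎$$

We write $\phi_{vj},\mathcal G_v,\mathcal B_v,\mathcal R_v$ for the objects attached to the bank at $v$. Sums over $w$ range over the children of $v$.

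## B Refining a covariance estimate

For $\Gamma\in\mathcal C$, put $K=\Gamma_{ux}\Gamma_{xx}^{-1}$ and $Z=\Gamma_{uu}-K\Gamma_{xx}K^\top\succeq\sigma^2I$. Then
$$
\Gamma_{xx}=(A+BK)\Gamma_{xx}(A+BK)^\top+BZB^\top+\tilde W.\tag{7}
$$
Thus $K$ is stabilizing and $\Gamma_{xx}$ is admissible. In the variables $S$ and $Y=KS$, admissibility reads
$$\begin{bmatrix}S-\tilde Q&AS+BY\\(AS+BY)^\top&S\end{bmatrix}\succeq0 .$$
It follows that $S_1+\lambda S_2$ is admissible whenever $S_1,S_2$ are admissible and $\lambda\ge0$.

Let $\Gamma^\circ\in\mathcal C$ be the expert's stationary covariance with $W$ replaced by $\tilde W$, and let $\Sigma^\circ=\Gamma^\circ_{xx}$. We have
$$\tilde Q\preceq Q\preceq(1+\theta)\tilde Q,\qquad\Sigma^\circ\preceq\Sigma\preceq(1+\theta)\Sigma^\circ .$$

In this appendix we are given an admissible $S\succeq\Sigma$ and a corresponding gain $K$. We change coordinates so that $S=I$, and put $M=A+BK$. Then
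$$
\Sigma\preceq I,\qquad MM^\top+\tilde Q\preceq I,\qquad A_\star-M=B\,[F\ \ {-I}]\begin{bmatrix}\Phi\\K\end{bmatrix}.
$$
Build the tree of Lemma A.3 for $M$. Both parts of Lemma A.2 apply with $M'=A_\star$, where $E$ stacks $\Phi$ and $K$. The learner can therefore compute $\mathcal B_v$ and $\mathcal R_v$, which have dimensions at most $Dm$ and $Dr$.

**Lemma B.1 (multiplying by the covariance).** *Fix a subspace $\mathcal T\subseteq\mathbb C^n$ and $\eta\le1$. Take $L+1$ independent batches of states, each of size $\gtrsim(\dim\mathcal T+LDr+\log(n/\delta))/\eta^2$. One can compute a matrix $Y$ such that, with probability at least $1-\delta$,*
$$
\|(Y-\Sigma)P_{\mathcal T}\|^2\le(L+1)\eta^2+2\theta^2+8\cdot4^{L-d}.
$$

*Proof.* Assign one batch to each depth $0,\dots,L$. Let $\hat\Sigma_v$ be the empirical covariance of the batch assigned to the depth of $v$.

*Downward pass.* Set $\mathcal T_{\rm root}=\mathcal T$. At an internal node $v$, let
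$$\mathcal Z_v=\mathcal G_v(M)^*\mathcal T_v+\mathcal R_v .$$
Its elements are tuples $((y_w)_w,(\xi_j)_j)$. As the tuple ranges over $\mathcal Z_v$, let $\mathcal T_w$ be the set of components $y_w$, and let $\mathcal N_v$ be the set of vectors $\sum_j\phi_{vj}(M)\tilde Q\xi_j$. All these subspaces have dimension at most $s=\dim\mathcal T+(L+1)Dr$.

*Upward pass.* Set $\mathcal U_w=\{0\}$ at the leaves. At an internal node, set
$$
\mathcal V_v=\sum_wg_w(M)\mathcal U_w+\mathcal N_v+\mathcal B_v,\qquad\mathcal U_v=P_{\mathcal V_v}\hat\Sigma_v\mathcal T_v .
$$
Thus $\dim\mathcal U_v\le s$ and $\dim\mathcal V_v\le6s$. Return $Y=P_{\mathcal V_{\rm root}}\hat\Sigma_{\rm root}$.

*Sampling error.* The subspace $\mathcal V_v+\mathcal T_v$ depends only on batches of greater depth, so it is independent of $\hat\Sigma_v$. Apply (F4) conditionally, use $\Sigma\preceq I$, and take a union bound. With probability at least $1-\delta$,
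$$
\|P_{\mathcal V_v}(\hat\Sigma_v-\Sigma)y\|\le\eta\|y\|_\Sigma\qquad\text{for all internal }v\text{ and all }y\in\mathcal T_v.\tag{8}
$$

*Error recursion.* Fix a unit vector $\psi\in\mathcal T$. Define $\psi_v=h_v(A_\star)^*\psi$ and $\xi_{vj}=\phi_{vj}(A_\star)^*\psi_v$. By Lemma A.2(b) and induction, $\psi_v\in\mathcal T_v$ and $((\psi_w)_w,(\xi_{vj})_j)\in\mathcal Z_v$. Put $\lambda_v=\sum_j\|\xi_{vj}\|_Q^2$. Applying (3) to $\Sigma=A_\star\Sigma A_\star^\top+Q$ and summing over internal nodes gives
$$
\sum_v\|\psi_v\|_\Sigma^2\le L+1,\qquad\sum_v\lambda_v\le1.\tag{9}
$$

Let $e_v=\Sigma\psi_v-P_{\mathcal V_v}\hat\Sigma_v\psi_v$ at internal nodes, and $e_w=\Sigma\psi_w$ at leaves. In both cases $\Sigma\psi_w-e_w\in\mathcal U_w$. By (2),
$$\Sigma\psi_v=\sum_wg_w(A_\star)\Sigma\psi_w+\sum_j\phi_{vj}(A_\star)Q\xi_{vj}.$$
Replacing $A_\star$ by $M$ in the leftmost factors changes this by an element of $\mathcal B_v$, by Lemma A.2(a). Hence $\Sigma\psi_v$ is congruent modulo $\mathcal V_v$ to
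$$y_v=\sum_wg_w(M)e_w+\sum_j\phi_{vj}(M)(Q-\tilde Q)\xi_{vj}.$$
Therefore
$$e_v=(I-P_{\mathcal V_v})y_v+P_{\mathcal V_v}(\Sigma-\hat\Sigma_v)\psi_v .$$
The two terms are orthogonal, so (8) gives
$$\|e_v\|^2\le\|y_v\|^2+\eta^2\|\psi_v\|_\Sigma^2 .$$

Since $\|\tilde Q^{-1/2}(Q-\tilde Q)\xi\|\le\theta\|\xi\|_Q$, inequality (4) yields
$$\|y_v\|^2\le\sum_w\|e_w\|^2+\theta^2\lambda_v .$$
At depth $L$ we use a different bound. There $\|e_w\|\le\|\psi_w\|_\Sigma\le\|h_w\|_\infty$ by (F2). By (5), each of the two vectors $g_{v\pm}(M)e_{v\pm}$ has norm at most $2^{-d}$. Thus $\|y_v\|^2\le8\cdot4^{-d}+2\theta^2\lambda_v$.

There are $4^L$ nodes of depth $L$. Summing over the tree and using (9) bounds $\|e_{\rm root}\|^2=\|(Y-\Sigma)\psi\|^2$ as claimed. ∎

We next show that a known family of such products determines a covariance in $\mathcal C$. For each internal node, let
$$\mathcal T^{(v)}=\mathcal B_v+\sum_wg_w(M)^*\mathcal B_v,\qquad\dim\mathcal T^{(v)}\le5Dm .$$

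**Lemma B.2 (local tests suffice).** *Let $d\ge L+1$ and $\Gamma,\Gamma'\in\mathcal C$. Then $\Xi=\Gamma_{xx}-\Gamma'_{xx}$ satisfies*
$$\|\Xi\|\le8(L+1)\max_v\|\Xi P_{\mathcal T^{(v)}}\| .$$

*Proof.* Let $\gamma$ denote the maximum. Since $[A\ B]=M[I\ 0]+B[-K\ I]$, we have $\Xi-M\Xi M^\top=BY+Y^\top B^\top$ for some $Y$. By (2),
$$
X_v:=\Xi-\sum_wg_w(M)\Xi g_w(M)^*=\sum_j\phi_{vj}(M)(BY+Y^\top B^\top)\phi_{vj}(M)^* .
$$
The second expression and Lemma A.2(a) show that $(I-P_{\mathcal B_v})X_v(I-P_{\mathcal B_v})=0$. As $X_v$ is Hermitian, $\|X_v\|\le2\|X_vP_{\mathcal B_v}\|$.

For a unit vector $y\in\mathcal B_v$, the first expression, (4) and (3) give
$$\|X_vy\|\le\gamma+\Big(\sum_w\|\Xi g_w(M)^*y\|^2\Big)^{1/2}\le2\gamma .$$
So $\|X_v\|\le4\gamma$. Telescoping over the tree,
$$\Xi=\sum_{v\text{ internal}}h_v(M)X_vh_v(M)^*+\sum_{w\text{ leaf}}h_w(M)\Xi h_w(M)^* .$$
By (3), the matrices $h_v(M)h_v(M)^*$ at any one depth sum to at most $I$. By (5) and (F2), $\|h_w(M)\|\le2^{-d}$ at every leaf. Hence
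$$\|\Xi\|\le4(L+1)\gamma+2\cdot4^{L-d}\|\Xi\|,$$
and the last term is at most $\|\Xi\|/2$. ∎

**Proposition B.3 (one round of refinement).** *Let $\alpha\le1/4$ and $\theta\le\alpha/(256(L+1))$. Given an admissible $S\succeq\Sigma$ and*
$$N\gtrsim\frac{r\log^7(n/\alpha)+\log^4(n/\alpha)\log(1/\delta)}{\alpha^2}$$
*fresh states, one can compute linear matrix inequalities defining a set $\mathcal C'\subseteq\mathcal C$ with the following property. With probability at least $1-\delta$, we have $\Gamma^\circ\in\mathcal C'$, and every $\Gamma\in\mathcal C'$ satisfies*
$$-\alpha S\preceq\Gamma_{xx}-\Sigma\preceq\alpha S .$$

*Proof.* Take $S=I$ as above, and set
$$\gamma=\frac{\alpha}{32(L+1)},\qquad\eta=\frac{\gamma}{4\sqrt{L+1}},\qquad d=L+\lceil\log_2(8/\gamma)\rceil .$$
Apply Lemma B.1 to every $\mathcal T^{(v)}$, using the same batches and a union bound over $v$. This uses $O\big(L^4(dL^2r+\log(n/\delta))/\alpha^2\big)$ samples. Since $\theta\le\gamma/8$, it yields matrices $Y_v$ with $\|(Y_v-\Sigma)P_{\mathcal T^{(v)}}\|\le\gamma/2$. Define
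$$\mathcal C'=\big\{\Gamma\in\mathcal C:\ \|(\Gamma_{xx}-Y_v)P_{\mathcal T^{(v)}}\|\le\gamma\text{ for all }v\big\}.$$
As $\|\Sigma-\Sigma^\circ\|\le\theta$, we have $\Gamma^\circ\in\mathcal C'$. For any $\Gamma\in\mathcal C'$, Lemma B.2 gives $\|\Gamma_{xx}-\Sigma^\circ\|\le16(L+1)\gamma=\alpha/2$. Hence $\|\Gamma_{xx}-\Sigma\|\le\alpha$. ∎

## C Initializing the estimate and extracting the controller

An arbitrary starting matrix $S$ would make the number of rounds depend on the system. We avoid this with a constrained maximum likelihood estimate. Put
$$R_0=(11\sqrt n)^{L+1},\qquad\text{so that}\qquad\log R_0\lesssim\log^2(2n).$$

**Proposition C.1 (initialization).** *Let $\hat\Sigma$ be the empirical covariance of $N\gtrsim k\log^3(2n)+\log(1/\delta)$ states, and let*
$$\hat\Theta=\arg\max_{\Theta\in\mathcal P}\ \log\det\Theta-\operatorname{tr}(\Theta\hat\Sigma),\qquad\Sigma'=\hat\Theta^{-1}.$$
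*With probability at least $1-\delta$, we have $\Sigma/(4R_0^2)\preceq\Sigma'\preceq3n\Sigma$.*

*Proof.* We first show that $\Theta\in\mathcal P$ if and only if
$$
\Theta^{-1}\succeq A'\Theta^{-1}A'^\top+\tilde Q\quad\text{for some }A'=A+\Lambda\Phi.\tag{10}
$$
The inequality in (10) is equivalent to the inequality defining $\mathcal P$, with $A'$ in place of $A$ and with $x$ unrestricted. Restricting to $x\in\ker\Phi$ gives one direction. For the other, let $A'$ be $A$ composed with the $\Theta$-orthogonal projection onto $\ker\Phi$. This projection does not increase $x^\top\Theta x$, and $A'-A$ vanishes on $\ker\Phi$.

In particular $\Sigma^{-1}\in\mathcal P$. Every $\Theta\in\mathcal P$ satisfies $\Theta\preceq\tilde Q^{-1}$, so the maximizer exists.

For the analysis, change coordinates so that $\Sigma=I$. Build the tree of Lemma A.3 for $A_\star$, with $d=\lceil\log_2(2R_0)\rceil$. Take $\mathcal R_v$ from Lemma A.2(b) with $M=A_\star$ and $E=\Phi$. Define the deterministic subspaces
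$$\mathcal H_v=\mathcal G_v(A_\star)\operatorname{diag}(I,\dots,I,Q,\dots,Q)\,\mathcal R_v,$$
where the blocks $Q$ correspond to the companion functions. Their dimensions are at most $dLk\lesssim k\log^3(2n)$. By (F4) and a chi-squared bound, with probability at least $1-\delta$,
$$
\operatorname{tr}\hat\Sigma\le2n,\qquad\|y\|\le2\|y\|_{\hat\Sigma}\ \text{ for all }v\text{ and all }y\in\mathcal H_v.\tag{11}
$$

*Upper bound.* First-order optimality in the direction of $I\in\mathcal P$ gives $\operatorname{tr}\big((\Sigma'-\hat\Sigma)(I-\hat\Theta)\big)\le0$. That is,
$$\operatorname{tr}\Sigma'+\operatorname{tr}(\hat\Theta\hat\Sigma)\le n+\operatorname{tr}\hat\Sigma\le3n .$$
Hence $\Sigma'\preceq3nI$ and $\hat\Sigma\preceq3n\Sigma'$.

*Lower bound.* Let $\tau^2$ be the least eigenvalue of $\Sigma'$, with unit eigenvector $\psi$. Let $A'$ satisfy (10) for $\hat\Theta$. It is stable, and it differs from $A_\star$ by a left multiple of $\Phi$. Put $\psi_v=h_v(A')^*\psi$ and $\xi_{vj}=\phi_{vj}(A')^*\psi_v$.

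By (F2), $\|\psi_v\|_{\Sigma'}\le\tau\|h_v\|_\infty\le\tau$. Using also (3) and $Q\preceq2\tilde Q$, we obtain
$$
\|\psi_v\|\le\|h_v\|_\infty,\qquad\|\psi_v\|_{\hat\Sigma}\le\sqrt{3n}\,\tau,\qquad\sum_j\|\xi_{vj}\|_Q^2\le2\tau^2.\tag{12}
$$
Identity (2) for $A_\star$ and $X=I$ reads
$$I=\mathcal G_v(A_\star)\operatorname{diag}(I,\dots,I,Q,\dots,Q)\,\mathcal G_v(A_\star)^*.$$
Apply it to $\psi_v$, and replace the last factor by $\mathcal G_v(A')^*$. Lemma A.2(b) shows that $\psi_v-y_v\in\mathcal H_v$, where
$$y_v=\sum_wg_w(A_\star)\psi_w+\sum_j\phi_{vj}(A_\star)Q\xi_{vj}.$$
By (11) and (12),
$$\|\psi_v\|\le\|y_v\|+2\|\psi_v\|_{\hat\Sigma}+2\|y_v\|_{\hat\Sigma}\le4\sqrt n\,\|y_v\|+2\sqrt{3n}\,\tau .$$

Let $\beta_j$ be the largest value of $\|\psi_v\|$ at depth $j\le L$, and set $\beta_{L+1}=2^{-d}$. For $v$ of depth $j$, we have $\|\sum_wg_w(A_\star)\psi_w\|\le2\beta_{j+1}$. This follows from (4) when $j<L$, and from (5) and (12) when $j=L$. The second sum in $y_v$ has norm at most $\sqrt2\,\tau$, by (4) and (12). Consequently
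$$\beta_j+\tau\le11\sqrt n\,(\beta_{j+1}+\tau).$$
Since $\beta_0=1$, we get $1\le R_0(2^{-d}+\tau)$. Hence $\tau\ge1/(2R_0)$. ∎

**Proof of Theorem 3.1.** We work on the event that every step succeeds, dividing the failure probability equally among the steps.

*Step 1.* Compute $\Sigma'$ as in Proposition C.1. Find an admissible $S_0$ with
$$4R_0^2\Sigma'\preceq S_0\preceq48nR_0^4\Sigma' .$$
The matrix $12nR_0^2\Sigma$ is feasible. Any solution satisfies $\Sigma\preceq S_0\preceq144n^2R_0^4\Sigma$.

*Step 2.* Apply Proposition B.3 to $S_j$ with $\alpha=1/4$, choose $\Gamma\in\mathcal C'$, and set $S_{j+1}=\Gamma_{xx}+S_j/4$. Then $S_{j+1}$ is admissible and
$$\Sigma\preceq S_{j+1}\preceq\Sigma+S_j/2 .$$
After $J=\lceil\log_2(144n^2R_0^4)\rceil\lesssim\log^2(2n)$ rounds, $S_J\preceq3\Sigma$.

*Step 3.* Let $\alpha=c\varepsilon$ for a small universal constant $c$. Apply Proposition B.3 to $S_J$ to obtain $\mathcal C'$. Its condition on $\theta$ holds in every round if $c_0$ is small enough.

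Regress $u$ on $\Phi x$ using $O((r+\log(J/\delta))/\alpha^2)$ fresh samples, and let $K_{\rm ls}$ be the resulting gain. Given the whitened design matrix $\mathbf X$, the whitened error is distributed as $\sigma G(\mathbf X^\top\mathbf X)^{-1/2}$, where $G$ is an $m\times k$ standard Gaussian matrix. By (F4) and the Gaussian operator norm bound,
$$\|(K_{\rm ls}-K_\star)\Sigma^{1/2}\|\le\alpha\sigma .$$

Now find $\Gamma\in\mathcal C'$ such that
$$
[-K_{\rm ls}\ \ I]\,\Gamma\,[-K_{\rm ls}\ \ I]^\top\preceq(1+\alpha^2)\sigma^2I,\tag{13}
$$
and return $\hat K=\Gamma_{ux}\Gamma_{xx}^{-1}$. With $Z$ as in (7), the left side of (13) equals
$$(\hat K-K_{\rm ls})\Gamma_{xx}(\hat K-K_{\rm ls})^\top+Z .$$
In particular, $\Gamma^\circ$ is feasible. Any solution satisfies
$$
(1-3\alpha)\Sigma\preceq\Gamma_{xx}\preceq(1+3\alpha)\Sigma,\qquad
\sigma^2I\preceq Z\preceq(1+\alpha^2)\sigma^2I,\qquad
\|(\hat K-K_{\rm ls})\Gamma_{xx}^{1/2}\|\le\alpha\sigma .
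$$
By (7) and (F1), $\hat K$ is stabilizing and
$$\Gamma_{xx}/(1+\alpha^2)\preceq\Sigma_{\hat K}\preceq(1+\theta)\Gamma_{xx}.$$
Thus $X=\Sigma^{-1/2}\Sigma_{\hat K}\Sigma^{-1/2}$ and $E=(\hat K-K_\star)\Sigma^{1/2}/\sigma$ satisfy $\|X-I\|+\|E\|\lesssim\alpha$. In the coordinates $(\Sigma^{-1/2}x,\ (u-K_\star x)/\sigma)$,
$$\Gamma_\star=I,\qquad\Gamma_{\hat K}=\begin{bmatrix}X&XE^\top\\EX&I+EXE^\top\end{bmatrix}.$$
For small enough $c$, these differ by at most $\varepsilon$ in norm. So $\hat K$ is an $\varepsilon$-imitator.

There are $O(\ell^2)$ steps, and each uses $O((r+\log(1/\delta))\ell^7/\varepsilon^2)$ samples. This gives (1). Each tree has $O(n^4)$ nodes, so the algorithm runs in polynomial time. ∎

## D Pre-training guarantees

**Proof of Theorem 3.2.** Let $\Pi$ denote a power of $\kappa(n+m)/(\varepsilon\delta)$ whose exponent is universal, independent of $C$, and may change between occurrences. All expert covariances and their inverses have norm at most $\Pi$.

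*Estimators.* For each source task, regress $x[1]$ on $(x[0],u[0])$. Average the results over tasks to obtain $[\tilde A\ \tilde B]$. In case (i), let $\bar W$ be the average outer product of the source residuals $x[1]-\tilde Ax[0]-\tilde Bu[0]$.

Next split the trajectories of each task into two halves. Regress $u[0]$ on $x[0]$ in each half, obtaining $K_h'$ and $K_h''$. Let $\tilde G$ be the symmetric part of $H^{-1}\sum_hK_h'^\top K_h''$. The rows of $\tilde\Phi$ are its top $k$ orthonormal eigenvectors.

*Accuracy.* Consider least squares with $N'>p+1$ independent $\mathcal N(0,V)$ covariates in $\mathbb R^p$, and independent noise of covariance $R$. It is unbiased, with mean squared Frobenius error $\operatorname{tr}(R)\operatorname{tr}(V^{-1})/(N'-p-1)$.

It follows that $[\tilde A\ \tilde B]$ and $\tilde G$ are unbiased for $[A\ B]$ and $G=H^{-1}\sum_hK^{(h)\top}K^{(h)}$, with mean squared errors at most $\Pi/(HN_1)$. In case (i), $\bar W$ differs from the empirical covariance of the true noises by terms that contain the error in $[\tilde A\ \tilde B]$ multiplied by empirical second moments of the data. By Markov's inequality, with probability at least $1-\delta/4$, all three estimates have error at most
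$$\rho=\Pi/\sqrt{HN_1}.$$
Condition on this event. By choosing $C$, we can make $\rho$ smaller than any prescribed $1/\Pi$.

Let $P=\tilde\Phi^\top\tilde\Phi$. Since $G$ has rank at most $k$, Weyl's inequality gives $(I-P)G(I-P)\preceq2\rho I$. By Assumption 3.1, the gain $\tilde K=K_\star P$ satisfies $\|\tilde K-K_\star\|^2\le2\nu\rho$. It factors through $\tilde\Phi$.

*A surrogate task.* We use the following consequence of (F1). Suppose $X\succ0$, $R'\succ0$, and
$$\|M'XM'^\top+R'-X\|\le\beta\lambda_{\min}(R'),\qquad\beta<1 .$$
Then $M'$ is stable, and the solution of $X'=M'X'M'^\top+R'$ satisfies
$$(1-\beta)X'\preceq X\preceq(1+\beta)X'.\tag{14}$$

Consider the surrogate task with plant $(\tilde A,\tilde B)$, expert $\tilde K$, and the true noise covariances. By (14) with $X=\Sigma$, its expert is stabilizing, and its stationary covariance is within a factor $1\pm\Pi\sqrt\rho$ of $\Gamma_\star$.

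The algorithm will read at most $\Pi$ target time steps, taken from initial segments of trajectories. By the chain rule, the Kullback–Leibler divergence between the true and surrogate laws of these data is at most $\Pi\rho$. By Pinsker's inequality, their total variation distance is at most $\delta/4$.

*Fine-tuning.* In case (ii), form $\bar W$ from $O((n+\log(1/\delta))/\theta^2)$ residuals $x[t+1]-\tilde Ax[t]-\tilde Bu[t]$, taken from half of the target trajectories. Under the surrogate law, these are independent $\mathcal N(0,W)$ vectors. In either case, except with probability $\delta/4$ under that law,
$$(1-\theta/4)W\preceq\bar W\preceq(1+\theta/4)W .$$
Here $\theta$ is the tolerance of Theorem 3.1 for accuracy $\varepsilon/2$. Then $\tilde W=\bar W/(1+\theta/4)$ meets the hypothesis of that theorem.

Run its algorithm with $\tilde A,\tilde B,\sigma,\tilde\Phi,\tilde W$ on the first pairs of the remaining target trajectories. Under the surrogate law, $\hat K$ is an $\varepsilon/2$-imitator of the surrogate task with probability at least $1-\delta/2$. Under the true law, the same event has probability at least $1-3\delta/4$.

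On this event, the surrogate state/input covariance of $\hat K$ has norm at most $\Pi$, and its state block dominates $W$. Hence $\|\hat K\|\le\Pi$. Apply (14) again, with $X$ equal to that state block. It shows that $\hat K$ stabilizes the true plant, and that its covariance changes by a factor $1\pm\Pi\rho$. For large enough $C$, it is an $\varepsilon$-imitator of the true task. ∎

## E Proving the lower bounds

**Proof of Proposition 3.3(a).** Let $x=(x_1,x_2)\in\mathbb R^k\times\mathbb R^m$, adding decoupled states if $n>k+m$. For $a<1$ close to one, take
$$
A=aI,\quad W=(1-a^2)I,\quad\sigma=1,\quad B=\frac{(1-a^2)\sqrt T}{a}\begin{bmatrix}0\\I\end{bmatrix},\quad\Phi x=x_1,\quad F=\frac{G}{\sqrt T},
$$
with $\|G\|_F\le12\varepsilon$. The Lyapunov equation gives $\Sigma_{11}=I$ and $\Sigma_{21}=G$. It also gives $\Sigma_{22}\to I+2GG^\top$ as $a\to1$, uniformly in $G$.

For $a$ close enough to one, $\|\Sigma\|\le2$, and the initial state has divergence $O(\varepsilon^2)$ from its law under $G=0$. The $T$ actions add a divergence of $\|G\|_F^2/2$. The transitions add none.

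An $\varepsilon$-imitator $K$ determines $G$ to within $2\varepsilon$ in spectral norm, through the off-diagonal block of $\Sigma_K$. Let $G$ be supported on one row or one column, whichever is longer. A volume argument gives $2^{\max(k,m)}$ such matrices at mutual distance at least $6\varepsilon$. Fano's inequality, or the two-point method when $\max(k,m)$ is bounded, gives $N_2\varepsilon^2\gtrsim\max(k,m)$. ∎

**Proof of Proposition 3.3(b).** Take $B=W=\sigma=\Phi=1$ and $a=1-\mu$, with $\mu<1/8$. Consider the two instances
$$(A,K_\star)=(a,0)\qquad\text{and}\qquad(A,K_\star)=(a-8\mu,\,8\mu).$$
Both have $A_\star=a$, $\mathcal J(A_\star)=1/\mu$, and $\Sigma\le2/\mu$. Given $x[t]$, the two laws of $(u[t],x[t+1])$ have the same fixed covariance, and their means differ by $(8\mu x[t],0)$. The total divergence is therefore $O(N_2T\mu)$.

The closed-loop pole $p$ of a $\frac12$-imitator satisfies $1-p^2\le2(1-a^2)$, so $1-4\mu\le|p|<1$. A single gain produces poles that differ by exactly $8\mu$ in the two instances. It cannot succeed in both. A successful learner thus distinguishes the instances, which requires $N_2T\mu\gtrsim1$. ∎

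**Proof of Proposition 3.3(c).** Take $A=0$, $B=W=\Phi=I_2$ and $\sigma=1$. Let $K_\pm$ be $a=1-\mu$ times the rotation by angle $\pm\mu$. Both experts have $\Sigma=2I/(1-a^2)$ and $\mathcal J(A_\star)=1/\mu$. The divergence between their data is $O(N_2T\mu)$.

Under common noise, their steady states satisfy
$$
\frac{\mathbb E\|x_+-x_-\|^2}{\operatorname{tr}\Sigma}=2-2\operatorname{Re}\frac{1-a^2}{1-a^2e^{2i\mu}}\longrightarrow1\qquad\text{as }\mu\to0 .
$$
If one controller tracked both experts with mean squared error at most $\operatorname{tr}(\Sigma)/10$, the triangle inequality would bound this ratio by $4/10$. For small $\mu$, a successful learner therefore distinguishes the experts, which requires $N_2T\mu\gtrsim1$. ∎
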